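# Distributed saddle-point algorithms with Laplacian averaging and nearly dimension-free communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonsmooth convex-concave min-max problems in which agents linked by jointly connected, weight-balanced digraphs must agree on part of the variables. Mateos-Núñez and Cortés bounded the evaluation error after $t$ steps by a network constant divided by $\sqrt t$. The best later rates have the form $1/\sqrt t+\tau/t$, where $\tau$ is a mixing time, but they rely on the Euclidean norm. They lose a factor $\sqrt d$ when the shared variables range over a simplex in $\mathbb R^d$, or over positive semidefinite $d\times d$ matrices of unit trace, as normalized Lagrange multipliers do. We replace this factor by a logarithmic one. Our algorithm is deterministic and communicates only through Laplacian averaging. Its evaluation error, duality gap and disagreement are $O(\sqrt{(\log d)/t}+\tau(\log d)/t)$ on the simplex, $O(\sqrt{(\log d)/t}+\tau(\log d)^2/t)$ for matrices, and $O(1/\sqrt t+\tau/t)$ in the Euclidean case. We apply the result to coupled inequality and semidefinite constraints, and to $\ell_p$ and Schatten norms.

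## I. Introduction

In many networked min-max problems, the quantity that the agents share is a probability vector or a positive semidefinite matrix of bounded trace. Mixed strategies are one example. The multiplier of a coupling constraint is another, because a Slater point bounds its one-norm or its trace. The corresponding subgradients are bounded entrywise or in operator norm, so their Euclidean length grows with the dimension. This paper shows that the agents can reach accuracy $\varepsilon$ with $O(1/\varepsilon)$ exchanges while paying only logarithmically for that dimension.

*Literature review.* Building on consensus-based subgradient methods [2], Mateos-Núñez and Cortés [1] consider general convex-concave functions with agreement constraints on some of the variables. Their main result [1, Theorem IV.6] assumes bounded estimates and subgradients and $B$-jointly connected, weight-balanced digraphs on $N$ agents. It bounds the evaluation error of the time-averages by $O(C_u/\sqrt t)$. Here $C_u$ is of order $N^2B/\tilde\delta$, with $\tilde\delta$ a lower bound on the averaging weights.

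Later work moved the network constant to a term of lower order. For fixed graphs this was done in [4], [5]. For time-varying networks with condition number $\chi$, Kovalev et al. [6] solve minimization problems with $O(\chi HR/\varepsilon)$ exchanges and $O(H^2R^2/\varepsilon^2)$ subgradients per agent, and they prove matching lower bounds. The constants $H$ and $R$ are Euclidean bounds on the subgradients and the solution. Divilkovskiy and Gasnikov [7] extend these rates to separable, unconstrained saddle-point problems, with the gap measured against a fixed saddle point. On a simplex, with subgradient entries bounded by one, $HR$ can be of order $\sqrt d$.

Distributed dual averaging [3] avoids this factor, but its bound on the number of exchanges is of order $1/\varepsilon^2$. The methods of [5], [8], [9] for fixed graphs use $O(1/\varepsilon)$ exchanges and allow non-Euclidean local steps. They treat the agreement constraint in the Euclidean norm, however, so $\sqrt d$ returns through the size of its multiplier. That multiplier naturally lives in a box, and every function that is 1-strongly convex on the unit box for the maximum norm has range of order at least $d$.

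Sherman [10] overcame the same obstacle for centralized bilinear games between a box and a simplex, with a regularizer that couples the two players. His idea has been applied to optimal transport and barycenters [11], [12], and to games between a box and a set of matrices [13]. We use his regularizer for the simplex. We also borrow local subgradient steps between exchanges [5], optimistic prediction [14], dynamic average consensus [15], and dual averaging [16].

*Statement of contributions.* We work with the problem class and the network model of [1]. The function need not be separable, and private variables and constraint sets are allowed. We design a new dynamics whose error is the centralized mirror-descent rate plus a network term of order $\tau/t$, where $\tau=O(C_u)$. The dimension enters this term only through logarithms (Theorem IV.5). The table compares the costs on a simplex with subgradient entries bounded by one. Logarithmic factors are omitted in the first three rows.

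| Method | Exchanges | Subgradients per agent |
|---|---|---|
| Dual averaging [3] | $\tau/\varepsilon^2$ | $\tau/\varepsilon^2$ |
| Euclidean bounds of [6], [7] | $\tau\sqrt d/\varepsilon$ | $d/\varepsilon^2$ |
| Non-Euclidean sliding, fixed graphs only [5], [9] | $\sqrt{\tau d}/\varepsilon$ | $1/\varepsilon^2$ |
| This paper | $\tau(\log d)/\varepsilon$ | $(\log d)/\varepsilon^2$ |

To our knowledge, no earlier method for this class combines $O(1/\varepsilon)$ exchanges with polylogarithmic dependence on $d$, even for two agents. In the matrix case the multipliers range over an operator-norm ball, so neither player is commutative. We construct a regularizer for this case from resolvents and a differentiation formula of M. Riesz. In the Euclidean case we recover the rates of [6], [7], now for the full duality gap and the evaluation error in the wider class of [1].

We assume compact sets and a bound on each agent's subgradients, which is how the boundedness hypothesis of [1] is verified in [1, Corollary V.1]. The agents also use an upper bound on $\tau$. Remark IV.6 states what holds without it.

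## II. Preliminaries

This section fixes the notation and the network model.

### A. Notational conventions

Bold symbols denote collections $\mathbf a=(a^1,\dots,a^N)$ of vectors in an inner-product space, and $\bar a$ denotes their mean. We write $\mathbf 1a=(a,\dots,a)$ and
$$[\mathbf a,\mathbf a']=\frac1N\sum_i\langle a^i,a'^i\rangle .$$
For a sequence, $\Delta a_k=a_k-a_{k-1}$. Matrices of size $N\times N$ act on the agent index. We let $\mathsf M$ be the matrix with all entries $1/N$, and $\mathsf Q=I-\mathsf M$. The letter $C$ denotes a universal constant.

Let $\|\mathsf K\|_\diamond$ be the largest absolute row or column sum of $\mathsf K$. This norm is submultiplicative and invariant under transposition. For $a,a'\in\mathbb R^N_{\ge0}$, the Cauchy–Schwarz inequality gives
$$\frac1N\sum_{i,j}|\mathsf K_{ij}|a_ia'_j\le\|\mathsf K\|_\diamond\Big(\frac1N\sum_ia_i^2\Big)^{1/2}\Big(\frac1N\sum_ja_j'^2\Big)^{1/2}.\tag{1}$$

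### B. Graph theory

At time $t$, the $N\ge2$ agents communicate over a weighted digraph $\mathcal G_t$ with Laplacian $\mathsf L_t$. One step of *Laplacian averaging* multiplies their values by $\mathsf W_t=I-\sigma\mathsf L_t$, where $\sigma>0$ is the consensus stepsize.

**Assumption II.1 (Network).** Each $\mathcal G_t$ is weight-balanced, that is, the columns of $\mathsf L_t$ sum to zero. The union of the digraphs over each window $\{kB,\dots,(k+1)B-1\}$, $k\ge1$, is strongly connected. The diagonal entries and the nonzero off-diagonal entries of each $\mathsf W_t$ are at least $\tilde\delta>0$.

The last condition follows from the nondegeneracy assumption and the stepsize rule of [1]. Each $\mathsf W_t$ is doubly stochastic. The *mixing time* $\tau$ is the least integer such that every product $\mathsf P=\mathsf W_{t+\tau-1}\cdots\mathsf W_t$ satisfies
$$\|\mathsf P-\mathsf M\|_\diamond\le1/2.\tag{2}$$
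Longer products then satisfy (2) as well, because $\|\mathsf W_t\|_\diamond=1$. The next estimate, proved in the Appendix, shows that $\tau=O(C_u)$.

**Lemma II.2 (Mixing time).** Under Assumption II.1, $\tau\le67N^2B/\tilde\delta$.

### C. Optimization over convex sets

The *midpoint defect* of a function $g$ is
$$J_g(a,a')=g(a)+g(a')-2g\big(\tfrac{a+a'}2\big).$$
Suppose that $a$ maximizes $\langle y,\cdot\rangle-g$ over a convex set. Comparing $a$ with the midpoint shows that every $a'$ in the set satisfies
$$\langle y,a\rangle-g(a)\ge\langle y,a'\rangle-g(a')+J_g(a,a').\tag{3}$$

We call the following sets *standard*. Each comes with a norm $\|\cdot\|$ and lies in its unit ball.

- The *ball* $\{c:\|c\|_2\le1\}$, with the Euclidean norm.
- The *simplex* $\{c\in\mathbb R^d_{\ge0}:\sum_jc_j=1\}$, $d\ge2$, with the one-norm.
- The *spectraplex* $\{c\succeq0:\operatorname{tr}c=1\}$ of symmetric $d\times d$ matrices, $d\ge2$, with the nuclear norm.

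The dual norm $\|\cdot\|_*$ is the Euclidean, maximum or operator norm, respectively. We denote its unit ball by $\Lambda$.

## III. Distributed algorithms under agreement constraints in non-Euclidean domains

Let $\mathcal W,\mathcal D,\mathcal M,\mathcal Z$ be compact convex sets. Let $\phi(w,\mathbf D,\mu,\mathbf z)$ be jointly convex in $(w,\mathbf D)$ and jointly concave in $(\mu,\mathbf z)$. The problem posed in [1] is
$$\phi^*=\min_{\substack{w\in\mathcal W,\ \mathbf D\in\mathcal D^N\\D^1=\dots=D^N}}\ \max_{\substack{\mu\in\mathcal M,\ \mathbf z\in\mathcal Z^N\\z^1=\dots=z^N}}\phi(w,\mathbf D,\mu,\mathbf z).\tag{4}$$

We group the variables as $u=(w,\mu)\in\mathcal U=\mathcal W\times\mathcal M$ and $v^i=(D^i,z^i)\in\mathcal V=\mathcal D\times\mathcal Z$. Thus $x=(u,\mathbf v)$ ranges over $S=\mathcal U\times\mathcal V^N$. Let $S_{\rm ag}$ be the subset where all the $v^i$ agree.

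The oracle $F(x)$ returns a subgradient of $\phi$ in $(w,\mathbf D)$ and a subgradient of $-\phi$ in $(\mu,\mathbf z)$. Hence
$$\Phi(x,x'):=\phi(w,\mathbf D,\mu',\mathbf z')-\phi(w',\mathbf D',\mu,\mathbf z)\le\langle F(x),x-x'\rangle,\tag{5}$$
and $\Phi$ is convex in $x$.

**Assumption III.1 (Domains and subgradients).** Each $v^i$ splits into blocks $v^i_b$, each of which is part of $D^i$ or of $z^i$. There are standard sets $\mathcal C_b$ with $\mathcal V\subseteq\prod_b\mathcal C_b$. On $S$, the components of $F$ along $u$ and $v^i_b$ satisfy $\|F_u\|_2\le H_0$ and $\|NF^i_b\|_*\le H_b$.

After scaling, any compact $\mathcal V$ fits this assumption with balls. If $\phi$ is an average of local functions, then $NF^i_b$ is a subgradient that agent $i$ computes on its own. We set $G_0=H_0\operatorname{diam}\mathcal U$.

For $x\in S$, put $x^{\rm ag}=(u,\mathbf 1\bar v)$ and $\operatorname{dis}(\mathbf v_b)=\frac1N\sum_i\|v^i_b-\bar v_b\|$. We measure accuracy by
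$$\operatorname{Gap}(x)=\max_{x'\in S_{\rm ag}}\Phi(x^{\rm ag},x'),\qquad\operatorname{Dis}(x)=\sum_bH_b\operatorname{dis}(\mathbf v_b).$$
Both quantities are nonnegative. Changing $\mathbf D$ and $\mathbf z$ one at a time and using the subgradient bounds, we get
$$|\phi(x)-\phi(x^{\rm ag})|\le\operatorname{Dis}(x),\qquad\Phi(x^{\rm ag},x')\le\Phi(x,x')+\operatorname{Dis}(x).\tag{6}$$
Both $\phi(x^{\rm ag})$ and $\phi^*$ lie between the two best-response values at $x^{\rm ag}$, which differ by $\operatorname{Gap}(x)$. So the evaluation error studied in [1] satisfies
$$|\phi(x)-\phi^*|\le\operatorname{Gap}(x)+\operatorname{Dis}(x).\tag{7}$$

### A. Regularizers for the agreement multipliers

Each agent will use a multiplier $\lambda\in\Lambda$ to pull its estimate toward a *center* $c\in\mathcal C$. Strong convexity on $\Lambda$ in the full dual norm is too costly. We ask for it only in a seminorm $|\cdot|_c$ that measures the effect on the center.

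**Proposition III.2 (Regularizers on standard sets).** Each standard set $\mathcal C$ admits a metric $h$, seminorms $\{|\cdot|_c\}_{c\in\mathcal C}$, constants $\Omega,\kappa\ge1$, and continuous maps $\omega,T,\rho$ with the following properties.

**(R1)** For all $\xi$ and all $c,c'\in\mathcal C$,
$$|\xi|_c\le\|\xi\|_*,\qquad|\xi|_{c'}\le|\xi|_c+\|\xi\|_*h(c,c'),$$
$$|\langle\xi,c'-c\rangle|\le(|\xi|_c+|\xi|_{c'})\,h(c,c').$$

**(R2)** On $\mathcal C$, we have $0\le\omega\le\Omega$ and $J_\omega(c,c')\ge h(c,c')^2$.

**(R3)** On $\Lambda$, we have $\|T\|_*\le\kappa$ and $0\le\rho\le\kappa$. For each $c\in\mathcal C$, the function $\psi_c(\lambda)=\langle T(\lambda),c\rangle+\rho(\lambda)$ satisfies
$$|\lambda-\lambda'|_c^2+|T(\lambda)-T(\lambda')|_c^2\le\kappa J_{\psi_c}(\lambda,\lambda').$$

One can take $(\Omega,\kappa)=(2,2)$ for the ball, $(2\log d,10)$ for the simplex, and $(2\log d,O(\log d))$ for the spectraplex.

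The proof, in the Appendix, gives all these objects explicitly.

### B. Saddle-point dynamics with tracked centers

Fix an integer $n\ge\tau$. Time is divided into epochs, and each epoch restarts the dynamics. Successive epochs have $K=1,2,4,\dots$ rounds. A round consists of three stages of $n$ steps each.

Every block has its own auxiliary variables $\mathbf q,\boldsymbol\theta,\mathbf r,\mathbf y,\boldsymbol\ell,\mathbf p$, which are zero at indices $k\le0$. We omit the block index when only one block is involved, and we set $\nu=1250\kappa$.

The first two stages of round $k$ perform Laplacian averaging. With $\mathsf P_k$ and $\mathsf P'_k$ the corresponding products of the matrices $\mathsf W_t$, they compute
$$\begin{aligned}
\mathbf q_k&=\mathsf P_k(\mathbf q_{k-1}+\Delta\boldsymbol\ell_{k-1}),\\
\boldsymbol\theta_k&=\mathsf P_k(\boldsymbol\theta_{k-1}+\Delta\boldsymbol\ell_{k-1}-\Delta\mathbf p_{k-1})+\mathbf q_k,\\
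c^i_k&=\arg\max_{c\in\mathcal C}\{\langle\theta^i_k,c\rangle-\nu\omega(c)\},\\
\mathbf r_k&=\mathsf P'_k(\mathbf r_{k-1}+\mathbf c_k).
\end{aligned}\tag{8}$$

The third stage uses no averaging. For $s\in I_k=\{(k-1)n+1,\dots,kn\}$, with $x_s=(u_s,\mathbf v_s)$, it computes
$$\begin{aligned}
v^i_s&=\arg\min_{v\in\mathcal V}\sum_b\Big(\sum_{s'<s}\langle\zeta^i_{b,s'},v_b\rangle+\frac{\omega_b(v_b)}{\eta_b}\Big),\\
\lambda^i_s&\in\arg\max_{\lambda\in\Lambda}\{\langle\lambda,y^i_{k-1}+v^i_s-\Delta r^i_k\rangle-\psi_{c^i_k}(\lambda)\}\quad\text{in each block},\\
\zeta^i_{b,s}&=NF^i_b(x_s)+4H_b\lambda^i_{b,s},\\
u_{s+1}&=\mathcal P_{\mathcal U}\big(u_s-\eta_0F_u(x_s)\big).
\end{aligned}\tag{9}$$
Here $\mathcal P_{\mathcal U}$ is the orthogonal projection and $u_1\in\mathcal U$ is arbitrary. The learning rates are
$$\eta_0=\frac{\operatorname{diam}\mathcal U}{H_0\sqrt{Kn}},\qquad\eta_b=\frac{\sqrt{\Omega_b}}{5H_b\sqrt{Kn}}.$$

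The round ends with
$$\ell^i_k=\frac1n\sum_{s\in I_k}\lambda^i_s,\qquad p^i_k=\frac1n\sum_{s\in I_k}T(\lambda^i_s),\qquad y^i_k=y^i_{k-1}+\frac1n\sum_{s\in I_k}v^i_s-\Delta r^i_k.\tag{10}$$
The output $x^{\rm av}_t$ at time $t$ is the average of $x_1,\dots,x_{Kn}$ over the last completed epoch.

In words, $\Delta r^i_k$ estimates the mean center, and $y^i_k$ accumulates the deviation of agent $i$ from it. The centers move along the mean multiplier. The term $\mathbf p_k$ accounts for the change that this motion causes in $\psi_c$.

## IV. Convergence analysis

The analysis has three parts. Section IV-A proves one inequality for the multipliers and one for the centers, each with a favorable quadratic term. Section IV-B shows that these two terms absorb all errors due to delay and incomplete averaging. Section IV-C adds the regret of the subgradient steps.

In the first two parts we fix an epoch and a block, and the points $v^i_s\in\mathcal C$ may be arbitrary. Sums over $k$ run from $1$ to $K$. Define the *ideal centers*
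$$c^\circ_k=\arg\max_{c\in\mathcal C}\{\langle\Theta_k,c\rangle-\nu\omega(c)\},\qquad\Theta_k=\sum_{l=1}^k\bar\ell_l-\bar p_k,$$
and set $c^i_0=c^\circ_0$. We use the differences
$$\mathbf e_k=\boldsymbol\theta_k-\mathbf 1\Theta_k,\qquad\boldsymbol\gamma_k=\mathbf c_k-\mathbf 1c^\circ_k,\qquad\boldsymbol\gamma'_k=\mathbf c_k-\mathbf 1c^\circ_{k-1}.$$
The motion of the multipliers and of the centers is measured by
$$\alpha_k^2=\frac1N\sum_i\Big(|\Delta\ell^i_k|^2_{c^i_{k-1}}+|\Delta p^i_k|^2_{c^i_{k-1}}\Big),\qquad\beta_k^2=\frac1N\sum_i\Big(h(c^i_k,c^\circ_{k-1})^2+h(c^i_k,c^\circ_k)^2\Big).$$
We put $\beta_0=0$, $\alpha^2=\sum_k\alpha_k^2$ and $\beta^2=\sum_k\beta_k^2$.

### A. Inequalities for the multipliers and the centers

**Lemma IV.1 (Cumulative gain of the multipliers).** It holds that
$$\frac1n\sum_k\sum_{s\in I_k}[\boldsymbol\lambda_s,\mathbf v_s-\Delta\mathbf r_k]\ge\frac1N\sum_i\|y^i_K\|+\sum_k[\mathbf p_k,\Delta\mathbf c_k]+\frac{\alpha^2}{2\kappa}-4\kappa.$$

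*Proof.* Fix an agent and omit its index. Let $\Psi_k=\max_{\lambda\in\Lambda}\{\langle\lambda,y_k\rangle-\psi_{c_k}(\lambda)\}$, attained at $\hat\lambda_k$, and write $J_k=J_{\psi_{c_k}}$. For $s\in I_k$, put $y'_s=y_{k-1}+v_s-\Delta r_k$. Two applications of (3) give
$$\langle\lambda_s,y'_s\rangle-\psi_{c_k}(\lambda_s)\ge\langle\hat\lambda_k,y'_s\rangle-\psi_{c_k}(\hat\lambda_k)+J_k(\lambda_s,\hat\lambda_k),$$
$$\Psi_{k-1}\ge\langle\lambda_s,y_{k-1}\rangle-\psi_{c_{k-1}}(\lambda_s)+J_{k-1}(\lambda_s,\hat\lambda_{k-1}).$$
We add these and average over $I_k$. The mean of $y'_s$ is $y_k$, and $\psi_{c_k}-\psi_{c_{k-1}}=\langle T,\Delta c_k\rangle$. Therefore
$$\frac1n\sum_{s\in I_k}\langle\lambda_s,v_s-\Delta r_k\rangle\ge\Delta\Psi_k+\langle p_k,\Delta c_k\rangle+\frac1n\sum_{s\in I_k}\big(J_k(\lambda_s,\hat\lambda_k)+J_{k-1}(\lambda_s,\hat\lambda_{k-1})\big).\tag{11}$$

For $k\ge2$, compare $\ell_k$ and $\ell_{k-1}$ with $\hat\lambda_{k-1}$, and compare $p_k$ and $p_{k-1}$ with $T(\hat\lambda_{k-1})$. Convexity of squared seminorms and (R3) yield
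$$|\Delta\ell_k|^2_{c_{k-1}}+|\Delta p_k|^2_{c_{k-1}}\le\frac{2\kappa}n\sum_{s\in I_{k-1}\cup I_k}J_{k-1}(\lambda_s,\hat\lambda_{k-1}).$$
As $k$ varies, each defect in (11) is used at most once. For $k=1$, the left side is at most $1+\kappa^2\le2\kappa^2$. So the defects in (11), summed over $k$ and averaged over the agents, total at least $\alpha^2/(2\kappa)-\kappa$.

Finally, $\Psi_0\le\kappa$ and $\Psi_K\ge\|y_K\|-2\kappa$. Summing (11) proves the claim. ∎

The next result follows the analysis of optimistic online learning [14], with $\theta^i_k$ as a prediction of $\Theta_k$.

**Lemma IV.2 (Regret of the centers).** For every $v\in\mathcal C$,
$$\sum_k\langle\bar\ell_k,v-\bar c_k\rangle\le\kappa+\nu\Omega-\nu\beta^2-\sum_k\langle\Delta\bar p_k,\bar c_k\rangle+\sum_k[\mathbf e_k,\boldsymbol\gamma_k].$$

*Proof.* Let $V_k=\langle\Theta_k,c^\circ_k\rangle-\nu\omega(c^\circ_k)$. By (3) and (R2), applied to the maximizers $c^\circ_{k-1}$ and $c^i_k$,
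$$V_{k-1}\ge\langle\Theta_{k-1},c^i_k\rangle-\nu\omega(c^i_k)+\nu h(c^i_k,c^\circ_{k-1})^2,$$
$$\langle\Theta_k+e^i_k,c^i_k\rangle-\nu\omega(c^i_k)\ge V_k+\langle e^i_k,c^\circ_k\rangle+\nu h(c^i_k,c^\circ_k)^2.$$
Adding these and averaging over $i$ gives
$$\Delta V_k\le\langle\bar\ell_k-\Delta\bar p_k,\bar c_k\rangle+[\mathbf e_k,\boldsymbol\gamma_k]-\nu\beta_k^2.$$
Now sum over $k$, and use $V_0\le0$ and $V_K\ge\sum_k\langle\bar\ell_k,v\rangle-\kappa-\nu\Omega$. ∎

### B. Bounding the errors of delay and averaging

Combining the two lemmas will leave the remainder
$$E=\sum_k\Big([\mathbf e_k,\boldsymbol\gamma_k]+[\Delta\boldsymbol\ell_k,\mathsf Q\mathbf r_{k-1}]+[\Delta\mathbf p_k,\boldsymbol\gamma_{k-1}-\mathsf M\boldsymbol\gamma'_k]\Big).\tag{12}$$
It pairs increments that belong to different agents and rounds, whose seminorms need not be comparable. The second inequality in (R1) lets us pass between those seminorms at a cost controlled by $\beta$.

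**Lemma IV.3 (Remainder in terms of the motion).** It holds that $E\le44\alpha\beta+264\kappa\beta^2$.

*Proof.* We proceed in three steps.

*(i) Tracking errors.* Put $\tilde{\mathsf P}_k=\mathsf P_k-\mathsf M$, so that $\tilde{\mathsf P}_k=\mathsf Q\mathsf P_k=\tilde{\mathsf P}_k\mathsf Q$. Define $\tilde{\mathsf P}'_k$ in the same way. Both have $\diamond$-norm at most $1/2$.

Averaging preserves means, so (8) gives $\bar q_k=\bar\ell_{k-1}$, $\bar\theta_k=\Theta_{k-1}+\bar\ell_{k-1}$ and $\Delta\bar r_k=\bar c_k$. Applying $\mathsf Q$ to (8) and arguing by induction, we obtain $\mathsf Q\mathbf q_l=\sum_{k<l}\tilde{\mathsf P}_l\cdots\tilde{\mathsf P}_{k+1}\Delta\boldsymbol\ell_k$, and then
$$\mathbf e_l=\mathsf M(\Delta\mathbf p_l-\Delta\boldsymbol\ell_l)+\sum_{k<l}\tilde{\mathsf P}_l\cdots\tilde{\mathsf P}_{k+1}\big((l-k+1)\Delta\boldsymbol\ell_k-\Delta\mathbf p_k\big),\tag{13}$$
$$\mathsf Q\mathbf r_k=\sum_{l=1}^k\tilde{\mathsf P}'_k\cdots\tilde{\mathsf P}'_l\,\mathbf c_l=\sum_{l=1}^k\tilde{\mathsf P}'_k\cdots\tilde{\mathsf P}'_l\,\boldsymbol\gamma_l.\tag{14}$$
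The last equality holds because $\tilde{\mathsf P}'_l$ annihilates collections in agreement. Hence $E$ is a sum of terms $[\boldsymbol\xi,\mathsf K\boldsymbol\gamma]$ with $\boldsymbol\xi\in\{\Delta\boldsymbol\ell_k,\Delta\mathbf p_k\}$ and $\boldsymbol\gamma\in\{\boldsymbol\gamma_l,\boldsymbol\gamma'_l\}$.

*(ii) A single term.* In such a term, $\|\xi^i\|_*\le2\kappa$ and $\gamma^j=c^j_l-c^\circ_{l'}$ with $l'\in\{l-1,l\}$. Write $h_j=h(c^j_l,c^\circ_{l'})$. By (R1) and the triangle inequality,
$$|\langle\xi^i,\gamma^j\rangle|\le2|\xi^i|_{c^\circ_{l'}}h_j+2\kappa h_j^2,$$
$$|\xi^i|_{c^\circ_{l'}}\le|\xi^i|_{c^i_{k-1}}+2\kappa h(c^i_{k-1},c^\circ_{k-1})+2\kappa h(c^\circ_{k-1},c^\circ_{l'}).$$
We apply (1), and bound the terms in $h_j^2$ using the column sums of $|\mathsf K_{ij}|$. This gives
$$|[\boldsymbol\xi,\mathsf K\boldsymbol\gamma]|\le\|\mathsf K\|_\diamond\Big(2\alpha_k+4\kappa\beta_{k-1}+4\kappa h(c^\circ_{k-1},c^\circ_{l'})+2\kappa\beta_l\Big)\beta_l.\tag{15}$$

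*(iii) Summation.* Passing through $c^i_m$ and averaging over $i$ shows that $h(c^\circ_{m-1},c^\circ_m)\le\sqrt2\beta_m$. The distance in (15) is at most a sum of $|k-l|+1$ such consecutive distances.

Fix the types of $\boldsymbol\xi$ and $\boldsymbol\gamma$ and the difference $k-l$, and let $j=|k-l|$. By Cauchy–Schwarz, the sum of (15) over $k$ is at most
$$\big(\max\|\mathsf K\|_\diamond\big)\,(j+1)\,(2\alpha\beta+12\kappa\beta^2).$$
It remains to add the factors $(\max\|\mathsf K\|_\diamond)(j+1)$ over all types and differences.

- By (13), the first term of (12) contributes at most $\sum_{j\ge0}(j+1)(j+2)2^{-j}=16$.
- By (14), the second contributes at most $\sum_{j\ge1}(j+1)2^{-j}=3$.
- The third contributes $2+1=3$.

The total is $22$, which proves the claim. ∎

We can now state the one property of the multipliers that the main theorem uses.

**Proposition IV.4 (Cost of enforcing agreement).** Let $\mathbf v^{\rm av}=\frac1{Kn}\sum_{s=1}^{Kn}\mathbf v_s$. For every $v\in\mathcal C$,
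$$\frac1{Kn}\sum_{s=1}^{Kn}[\boldsymbol\lambda_s,\mathbf 1v-\mathbf v_s]+\frac12\operatorname{dis}(\mathbf v^{\rm av})\le\frac{1260\,\kappa\Omega}K.$$

*Proof.* Let $X=\frac1n\sum_s[\boldsymbol\lambda_s,\mathbf 1v-\mathbf v_s]+\frac1N\sum_i\|y^i_K\|$. By Lemma IV.1,
$$X\le4\kappa-\frac{\alpha^2}{2\kappa}+\sum_k[\boldsymbol\ell_k,\mathbf 1v-\Delta\mathbf r_k]-\sum_k[\mathbf p_k,\Delta\mathbf c_k].$$
Since $\Delta\mathbf r_k=\mathbf 1\bar c_k+\mathsf Q\mathbf r_k-\mathsf Q\mathbf r_{k-1}$, summation by parts gives
$$\sum_k[\boldsymbol\ell_k,\mathbf 1v-\Delta\mathbf r_k]=\sum_k\langle\bar\ell_k,v-\bar c_k\rangle-[\boldsymbol\ell_K,\mathsf Q\mathbf r_K]+\sum_k[\Delta\boldsymbol\ell_k,\mathsf Q\mathbf r_{k-1}],$$
$$-\sum_k[\mathbf p_k,\Delta\mathbf c_k]=-[\mathbf p_K,\mathbf c_K]+\sum_k[\Delta\mathbf p_k,\mathbf c_{k-1}].$$
The first form of (14) shows that $\|(\mathsf Q\mathbf r_K)^i\|\le1$. So the two boundary terms total at most $1+\kappa\le2\kappa$.

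We insert Lemma IV.2 and note that $\mathbf c_{k-1}-\mathbf 1\bar c_k=\boldsymbol\gamma_{k-1}-\mathsf M\boldsymbol\gamma'_k$. This yields
$$X\le7\kappa+\nu\Omega-\frac{\alpha^2}{2\kappa}-\nu\beta^2+E.$$
By Lemma IV.3 and Young's inequality, $E\le\alpha^2/(2\kappa)+1232\kappa\beta^2$. Since $\nu=1250\kappa$, we conclude that $X\le1257\kappa\Omega$.

Finally, let $\hat c=\bar r_K/K$. Then $y^i_K=K(v^{{\rm av},i}-\hat c)-(\mathsf Q\mathbf r_K)^i$, and $\operatorname{dis}(\mathbf v^{\rm av})\le\frac2N\sum_i\|v^{{\rm av},i}-\hat c\|$. Hence
$$\frac1N\sum_i\|y^i_K\|\ge\frac K2\operatorname{dis}(\mathbf v^{\rm av})-1.$$
Substituting this in the bound on $X$ and dividing by $K$ completes the proof. ∎

### C. Convergence of the dynamics with tracked centers

**Theorem IV.5 (Nearly dimension-free convergence).** Let Assumptions II.1 and III.1 hold, and run (8)–(10) with $n\ge\tau$. Then, for all $t\ge3n$,
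$$\begin{aligned}
|\phi(x^{\rm av}_t)-\phi^*|&\le\operatorname{Gap}(x^{\rm av}_t)+\operatorname{Dis}(x^{\rm av}_t)\\
&\le C\left(\frac{G_0+\sum_bH_b\sqrt{\Omega_b}}{\sqrt t}+\frac{n\sum_bH_b\kappa_b\Omega_b}t\right).
\end{aligned}\tag{16}$$
The pair $(\Omega_b,\kappa_b\Omega_b)$ is of order $(1,1)$ for a ball, $(\log d,\log d)$ for a simplex, and $(\log d,\log^2d)$ for a spectraplex. One may always take $n=\lceil67N^2B/\tilde\delta\rceil$.

*Proof.* The first inequality is (7). For the second, we bound the error of one epoch and then account for the doubling.

Fix an agent, omit its index, and let $\Xi_s$ be the function minimized by $v_s$ in (9). Let $v\in\mathcal V$, and write $h_b$ for the distance in the metric $h$ between $v_b$ and $v_{b,s}$. Since $\|\zeta_{b,s}\|_*\le5H_b$, (3), (R1) and (R2) give
$$\begin{aligned}
\Xi_{s+1}(v)&\ge\Xi_s(v_s)+\sum_b\Big(\langle\zeta_{b,s},v_{b,s}\rangle+\frac{h_b^2}{\eta_b}-10H_bh_b\Big)\\
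&\ge\Xi_s(v_s)+\sum_b\big(\langle\zeta_{b,s},v_{b,s}\rangle-25\eta_bH_b^2\big).
\end{aligned}$$
Minimizing over $v$, telescoping, and using $0\le\omega_b\le\Omega_b$, we get, for every $v\in\mathcal V$,
$$\sum_{s=1}^{Kn}\sum_b\langle\zeta_{b,s},v_{b,s}-v_b\rangle\le\sum_b\Big(\frac{\Omega_b}{\eta_b}+25\eta_bH_b^2Kn\Big)=10\sqrt{Kn}\sum_bH_b\sqrt{\Omega_b}.$$
For $u\in\mathcal U$, nonexpansiveness of the projection gives
$$2\eta_0\langle F_u(x_s),u_s-u\rangle\le\|u_s-u\|_2^2-\|u_{s+1}-u\|_2^2+\eta_0^2H_0^2,$$
and therefore $\sum_s\langle F_u(x_s),u_s-u\rangle\le G_0\sqrt{Kn}$.

Now let $x'=(u,\mathbf 1v)\in S_{\rm ag}$, and let $x^{\rm av}$ be the average over the epoch. By convexity, (5), and the definition of $\zeta^i_{b,s}$,
$$\Phi(x^{\rm av},x')\le\frac{G_0+10\sum_bH_b\sqrt{\Omega_b}}{\sqrt{Kn}}+\sum_b\frac{4H_b}{Kn}\sum_s[\boldsymbol\lambda_{b,s},\mathbf 1v_b-\mathbf v_{b,s}].$$
Proposition IV.4 bounds the last term by $5040\sum_bH_b\kappa_b\Omega_b/K-2\operatorname{Dis}(x^{\rm av})$. Applying (6) and maximizing over $x'$, we obtain
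$$\operatorname{Gap}(x^{\rm av})+\operatorname{Dis}(x^{\rm av})\le\frac{G_0+10\sum_bH_b\sqrt{\Omega_b}}{\sqrt{Kn}}+\frac{5040\sum_bH_b\kappa_b\Omega_b}K.\tag{17}$$

If the last epoch completed by time $t$ has $K$ rounds, the next one ends at time $3n(4K-1)>t$. Hence $K>t/(12n)$, and (16) follows from (17). The remaining statements come from Proposition III.2 and Lemma II.2. ∎

**Remark IV.6 (Unknown networks and other averaging schemes).** If no bound on $\tau$ is available, take $K=n=2^j$ in epoch $j$. At time $t$, the last completed epoch then has $n>\sqrt t/4$. For $t\ge16\tau^2$, (17) bounds the error by
$$\frac{C\,(G_0+\sum_bH_b\kappa_b\Omega_b)}{\sqrt t},$$
which contains no network constant.

The proofs use only that $\mathsf P_k$ and $\mathsf P'_k$ satisfy (2) and have unit row and column sums. Chebyshev-accelerated averaging on a fixed graph, as in [4], is therefore allowed.

For ball blocks, the spectral norm may replace $\|\cdot\|_\diamond$. Indeed, (15) then follows directly from Cauchy–Schwarz, and the bound on $\mathsf Q\mathbf r_K$ is needed only in root mean square. So $n=O(\chi)$ suffices in the model of [6], [7]. •

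**Remark IV.7 (Optimality).** In high dimension, the order $1/\sqrt t$ cannot be improved even by a centralized method [21]. The order $\tau/t$ is also necessary in the one-norm setting, by the chain construction of [20], [4].

Let two agents average exactly once every $B$ steps, so that $\tau=B$, and put $k=\lfloor t/B\rfloor+2$. On the unit $\ell_1$ ball of $\mathbb R^k$, give one agent the odd terms and the other the even terms of
$$\sum_{j=1}^k|v_j-v_{j-1}|,\qquad v_0:=1/k.$$
With $\operatorname{sign}0=0$, their subgradients have entries in $[-1,1]$. The minimum of the average of the two functions is zero.

Consider any method in which an agent keeps a coordinate at zero until a subgradient with a nonzero entry there has been computed by it or has reached it. Each coordinate after the first then requires a new exchange, so $v_k=0$ at time $t$. The error is thus at least $1/(2k)\ge\tau/(6t)$ for $t\ge\tau$. We do not know whether the logarithms in the network term of (16) are necessary. •

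## V. Applications to constrained optimization and to other norms

We first return to the coupled constraints that motivate [1], and allow them to be semidefinite. Consider
$$f^*=\min_{w^i\in\mathcal W_i}\ f(w):=\frac1N\sum_if^i(w^i)\quad\text{s.t.}\quad g(w):=\frac1N\sum_ig^i(w^i)\preceq0.\tag{18}$$
The sets $\mathcal W_i$ are compact and convex, with diameter at most $R$. The functions $f^i$ are convex and $L_f$-Lipschitz. The maps $g^i$ take symmetric $m\times m$ values and are convex in the semidefinite order. In operator norm they are $L_g$-Lipschitz and bounded by $G$. Diagonal $g^i$ describe $m$ ordinary inequalities.

Assume that (18) has a Lagrange multiplier $z^*\succeq0$ with $\operatorname{tr}z^*\le r/2$, for a known $r>0$. Pad each $g^i$ with a zero row and column, and apply the dynamics to
$$\phi(w,\mathbf z)=\frac1N\sum_i\big(f^i(w^i)+r\langle z^i,g^i(w^i)\rangle\big).$$
Here $z^i$ ranges over the spectraplex of order $m+1$, or over the simplex in the diagonal case.

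**Corollary V.1 (Cost error and constraint violation).** For $t\ge3n$,
$$|f(w^{\rm av}_t)-f^*|\le\varepsilon_t,\qquad g(w^{\rm av}_t)\preceq\frac{2\varepsilon_t}rI,$$
where
$$\varepsilon_t=C\left(\frac{(L_f+rL_g)R+rG\sqrt{\log(m+1)}}{\sqrt t}+\frac{rGn\log^a(m+1)}t\right).$$
The exponent is $a=1$ for ordinary inequalities and $a=2$ for semidefinite constraints.

*Proof.* Assumption III.1 holds with $G_0\le(L_f+rL_g)R$ and a single block with bound $rG$. So the gap is at most $\varepsilon_t$.

Let $w=w^{\rm av}_t$, and let $e$ be the positive part of the largest eigenvalue of $g(w)$. Testing the gap at a solution of (18) and at the best response to $w$ gives $f(w)+re-f^*\le\varepsilon_t$. The multiplier gives $f(w)-f^*\ge-re/2$. Together these inequalities imply both claims. ∎

In [1, Corollary V.1], the constants grow polynomially with $m$, and only the value of the Lagrangian is controlled.

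Products of standard sets also cover the norms between the one-norm and the Euclidean norm, through the dyadic decomposition familiar from real interpolation.

**Corollary V.2 ($\ell_p$ and Schatten norms).** Let $1\le p\le2$ and $d\ge2$. Suppose that $\mathcal D$ and $\mathcal Z$ lie in unit balls of the $\ell_p$ norm on $\mathbb R^d$ or of the Schatten $p$-norm on $\mathbb R^{d\times d}$. Suppose also that the components of $NF$ along each $D^i$ and $z^i$ have dual norm at most $H$, and that $\|F_u\|_2\le H_0$. Then the dynamics, applied to a lifted problem with $O(\log d)$ blocks, achieves for $t\ge3n$ a gap and an evaluation error of at most
$$C\left(\frac{G_0+H\log^{3/2}d}{\sqrt t}+\frac{Hn\log^3d}t\right).$$

*Proof.* The unit $\ell_1$ ball is the image of a simplex under $(c^+,c^-)\mapsto c^+-c^-$. The unit nuclear ball is the image of the spectraplex of order $2d$ under $c\mapsto2c_{12}$, where $c_{12}$ is the off-diagonal block. Call either map $A$. Its adjoint preserves the maximum norm or the operator norm, respectively.

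We describe the lifting of $\mathcal D$; that of $\mathcal Z$ is the same. Let $1/p+1/q=1$, and let $k$ range over the powers of two up to $d$. For $D\in\mathcal D$, let $D_k$ retain the entries, or singular values, ranked from $k$ to $2k-1$ in magnitude. These are at most $k^{-1/p}$, so
$$\|D_k\|_1\le k^{1/q},\qquad\|D_k\|_2\le k^{1/q-1/2}.$$
Consider the tuples $(c_k,c'_k)_k$, with $c_k$ in the simplex or spectraplex and $c'_k$ in the ball, such that
$$k^{1/q}Ac_k=k^{1/q-1/2}c'_k=:D_k,\qquad\sum_kD_k\in\mathcal D.$$
They form a compact convex set that maps linearly onto $\mathcal D$.

Given a subgradient component $\xi$ with $\|\xi\|_q\le H$, let $\xi'_k$ retain its $k$ largest entries or singular values, and let $\xi_k=\xi-\xi'_k$. Then $\|\xi_k\|_\infty\le Hk^{-1/q}$ and, by Hölder's inequality, $\|\xi'_k\|_2\le Hk^{1/2-1/q}$.

The blocks $k^{1/q}A^*\xi_k$ and $k^{1/q-1/2}\xi'_k$ therefore have dual norm at most $H$. On the lifted set they represent the functional $\langle\xi,\sum_kD_k\rangle$, so they form a valid oracle. Lifting preserves function values and gaps, and Theorem IV.5 gives the bound. ∎

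**Remark V.3 (Complexity).** The analysis is unchanged if the third stage has any number $n'$ of steps. One replaces $Kn$ by $Kn'$ in the learning rates and in (17). With $n=\tau$, accuracy $\varepsilon$ has the following costs.

- **Communication.** Each agent makes $2\tau K$ broadcasts, with $K=O(1+\sum_bH_b\kappa_b\Omega_b/\varepsilon)$. A broadcast contains at most two vectors of the size of $v^i$.
- **Subgradients.** Each agent evaluates $O\big(K+(G_0+\sum_bH_b\sqrt{\Omega_b})^2/\varepsilon^2\big)$ of them.
- **Memory.** Each agent stores a constant number of vectors.
- **Local computation.** The center is a projection or a normalized exponential. The multiplier is a projection for the ball and an entrywise clipping for the simplex. For the spectraplex it solves an explicit convex program, for which we have no closed form. •

## VI. Conclusions and open problems

We have shown that saddle-point problems with agreement constraints can be solved over jointly connected, weight-balanced digraphs at the centralized mirror-descent rate, plus a network term of order $\tau/t$ that depends only logarithmically on the dimension. For coupled constraints, this makes the cost in exchanges polylogarithmic in the number of inequalities or in the order of the semidefinite constraint.

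Three questions remain. The first is the exact power of $\log d$ in the network term. The second is which other norms admit regularizers with properties (R1)–(R3) and small constants. The third is whether the matrix multiplier can be updated in closed form. Our numerical constants have not been optimized, and the algorithm has not been tested in simulation.

## Appendix

This appendix contains the two deferred proofs.

*Proof of Lemma II.2.* We use Nash's method [18] together with the following variance estimate from [17]. Let $\mathsf P$ be a product of doubly stochastic matrices with positive diagonals, whose positive entries are at least $\tilde\delta$ and whose digraphs have a strongly connected union. If $a\in\mathbb R^N$ has ordered entries $a_{(1)}\ge\dots\ge a_{(N)}$, then
$$\|a\|_2^2-\|\mathsf Pa\|_2^2\ge\frac{\tilde\delta}2\sum_{j=1}^{N-1}(a_{(j)}-a_{(j+1)})^2.\tag{19}$$
This applies to the product over a window and to its transpose.

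Let $a$ be a probability vector, and let $\varrho=\|a\|_2^2-1/N$ be its squared distance to the uniform vector. If $\varrho=0$, it stays zero. Otherwise, put $l+1=\min\{N,\lceil2/\varrho\rceil\}$. Then
$$a_{(1)}\ge\|a\|_2^2=\frac1N+\varrho,\qquad a_{(l+1)}\le\frac1{l+1}\le\frac1N+\frac\varrho2 .$$
By Cauchy–Schwarz, the sum in (19) is at least $\varrho^2/(4l)\ge\varrho^3/8$. A window therefore reduces $\varrho$ by at least $\tilde\delta\varrho^3/16$, and so increases $\varrho^{-2}$ by at least $\tilde\delta/8$. After $k=\lceil32N^2/\tilde\delta\rceil$ windows, $\varrho\le1/(2N)$. Additional steps do not increase $\varrho$.

A product of $(2k+1)B$ consecutive matrices factors as $\mathsf P''\mathsf P'$, where each factor contains $k$ full windows. The columns of $\mathsf P'-\mathsf M$ and the rows of $\mathsf P''-\mathsf M$ have squared length at most $1/(2N)$. So every entry of
$$\mathsf P''\mathsf P'-\mathsf M=(\mathsf P''-\mathsf M)(\mathsf P'-\mathsf M)$$
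has magnitude at most $1/(2N)$. This proves (2), and $(2k+1)B\le67N^2B/\tilde\delta$. ∎

*Proof of Proposition III.2.* For the ball, take $h(c,c')=\|c-c'\|_2$, $|\xi|_c=\|\xi\|_2$, $\omega(c)=2\|c\|_2^2$, $T=0$ and $\rho(\lambda)=\|\lambda\|_2^2$. Property (R1) is immediate, and (R2) and (R3) follow from the parallelogram law.

We regard the simplex as the set of diagonal matrices in the spectraplex. For both sets, with $\|\cdot\|_F$ the Frobenius norm, take
$$h(c,c')=\|\sqrt c-\sqrt{c'}\|_F,\qquad|\xi|_c=\|\xi\sqrt c\|_F,\qquad\omega(c)=2\operatorname{tr}(c\log c)+2\log d.$$

*Property (R1).* The first two inequalities follow from $\|\xi A\|_F\le\|\xi\|_*\|A\|_F$. The third follows from Cauchy–Schwarz and the identity
$$c'-c=\sqrt{c'}(\sqrt{c'}-\sqrt c)+(\sqrt{c'}-\sqrt c)\sqrt c .$$

*Property (R2).* The entropy of $c$ lies in $[0,\log d]$, so $0\le\omega\le2\log d$. By continuity, it suffices to bound the defect for positive definite $c,c'$. Let $c''$ be their midpoint.

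For scalars $a,a'>0$, the inequality $\log\sqrt{a'/a}\le\sqrt{a'/a}-1$ gives
$$a\log(a/a')-a+a'\ge(\sqrt a-\sqrt{a'})^2 .$$
As in the proof of Klein's inequality, apply this to each pair of eigenvalues of $c$ and $c''$, weight by the squared inner product of the eigenvectors, and sum. The result is $\operatorname{tr}c(\log c-\log c'')\ge h(c,c'')^2$, and the same holds for $c'$. Adding the two,
$$J_\omega(c,c')\ge2h(c,c'')^2+2h(c',c'')^2\ge h(c,c')^2.$$

*Property (R3) for the simplex.* Following [10], take $T(\lambda)=\lambda^2$ entrywise and $\rho=0$. Then $J_{\psi_c}(\lambda,\lambda')=\frac12|\lambda-\lambda'|_c^2$ and $|T(\lambda)-T(\lambda')|_c\le2|\lambda-\lambda'|_c$. So $\kappa=10$ works.

*Property (R3) for the spectraplex.* The last inequality fails for noncommuting matrices, so we build $T$ differently. M. Riesz's interpolation formula [19] states that every trigonometric polynomial $U$ of degree at most $m$ satisfies
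$$U'(0)=\frac1{4m}\sum_{j=1}^{2m}\frac{(-1)^{j+1}U(\vartheta_j)}{\sin^2(\vartheta_j/2)},\qquad\vartheta_j=\frac{(2j-1)\pi}{2m}.$$
Taking $U(\vartheta)=\sin m\vartheta$ shows that the absolute values of the coefficients sum to $m$. Put
$$a_j=\tfrac12\sin\vartheta_j,\qquad w_j=\frac{(-1)^{j+1}}{2m\sin^2(\vartheta_j/2)} .$$
Applying the formula to $(\frac12\sin\vartheta)^k$, we find that $\sum_jw_ja_j^k$ equals $1$ for $k=1$ and vanishes for the other $k\in\{0,\dots,m\}$. Moreover, $\sum_j|w_j|=2m$.

Let $m$ be the least positive integer with $2^m\ge4\sqrt{2d}\,m(m+2)$. Then $m=O(\log d)$. For $\lambda\in\Lambda$, define
$$R_j(\lambda)=(I-a_j\lambda)^{-1},\qquad T(\lambda)=\sum_j|w_j|R_j(\lambda),\qquad\rho(\lambda)=\frac1d\operatorname{tr}T(\lambda).$$
Since $0\prec R_j\preceq2I$, we have $\|T\|_*\le4m$ and $0\le\rho\le4m$.

With $\tilde c=c+I/d$, we have $\psi_c(\lambda)=\operatorname{tr}(\tilde cT(\lambda))$. The norm $|\xi|_{\tilde c}=\|\xi\sqrt{\tilde c}\|_F$ satisfies
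$$|\xi|_c\le|\xi|_{\tilde c},\qquad\|\xi\|_F/\sqrt d\le|\xi|_{\tilde c}\le\sqrt2\,\|\xi\|_F.\tag{20}$$

Fix $\lambda,\lambda'\in\Lambda$, and write $R=R_j(\lambda)$, $R'=R_j(\lambda')$ and $Z_j=R-R'$. Because
$$(R^{-1}+R'^{-1})^{-1}=R(R+R')^{-1}R'=R'(R+R')^{-1}R,$$
the midpoint defect of the resolvent is
$$R+R'-4(R^{-1}+R'^{-1})^{-1}=Z_j(R+R')^{-1}Z_j\succeq\tfrac14Z_j^2 .$$
Hence $J_{\psi_c}(\lambda,\lambda')\ge\frac14\sum_j|w_j||Z_j|^2_{\tilde c}$. Put $\Sigma=\sum_j|w_j||Z_j|_{\tilde c}$. The triangle inequality and Cauchy–Schwarz give
$$|T(\lambda)-T(\lambda')|_{\tilde c}\le\Sigma,\qquad\Sigma^2\le8mJ_{\psi_c}(\lambda,\lambda').\tag{21}$$

It remains to control $\lambda-\lambda'$. Expanding the resolvents in power series, we get
$$\sum_jw_jR_j(\lambda)=\lambda+\sum_{k>m}\epsilon_k\lambda^k,\qquad|\epsilon_k|\le2m\,2^{-k}.$$
Now $\|\lambda^k-\lambda'^k\|_F\le k\|\lambda-\lambda'\|_F$ and $\sum_{k>m}k2^{-k}=(m+2)2^{-m}$. By (20) and the choice of $m$,
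$$|\lambda-\lambda'|_{\tilde c}\le\Sigma+2\sqrt{2d}\,m(m+2)2^{-m}|\lambda-\lambda'|_{\tilde c}\le\Sigma+\tfrac12|\lambda-\lambda'|_{\tilde c}.$$
So $|\lambda-\lambda'|_{\tilde c}\le2\Sigma$. Together with (20) and (21), this yields
$$|\lambda-\lambda'|_c^2+|T(\lambda)-T(\lambda')|_c^2\le5\Sigma^2\le40mJ_{\psi_c}(\lambda,\lambda').$$
Thus (R3) holds with $\kappa=40m=O(\log d)$. ∎
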